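# Offline Data Are as Good as Resets: Minimax Reward-agnostic Fine-tuning across Coverage Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hybrid reinforcement learning (RL) with an arbitrary finite class $\mathcal M$ of transition models that contains the truth. The behavior policy is unknown and unrestricted, and online RL alone may be intractable. We determine the minimax error, up to logarithmic factors, when the target policy may leave the coverage of the offline data any number of times. The online cost is exponential only in the *longest uncovered stretch*, and the offline cost does not depend on these stretches. One round of reward-agnostic data collection attains this rate without burn-in. We also prove a general equivalence: every algorithm that can reset to the behavior policy's state distribution can be simulated from logged trajectories and ordinary episodes. The overhead is a factor $O(\log|\mathcal M|)$, which is nearly optimal.

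**Keywords:** policy fine-tuning, hybrid RL, partial coverage, resets, function approximation

## 1 Introduction

Online RL in a large environment needs structure that makes exploration tractable. Offline RL needs no such structure, but its data must cover the target policy at every step. One hopes that combining the two removes both requirements.

Li et al. (2023) obtained a result in this direction for tabular MDPs. Their algorithm imitates the unknown behavior policy, so that online episodes can stand in for offline ones. It also repairs missing coverage, at a cost governed by their *single-policy partial concentrability*. Both steps rely on first estimating the occupancy of every policy, which is infeasible in a large environment. They left function approximation open, and later extensions retain an assumption that makes the uncovered region explorable. This raises the following question:

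> *What can offline data and online interaction achieve together in an environment that cannot be explored from scratch?*

### 1.1 Main contributions

- **The minimax rate.** If the target policy is never uncovered for more than $\ell$ consecutive steps, the online cost scales as $A^\ell$, where $A$ is the number of actions. This holds even when most steps are uncovered. Every term in our bound is matched by a lower bound up to logarithmic factors, including its horizon dependence (Theorems 1 and 2).
- **The price of partial concentrability.** With horizon $H$ and an uncovered fraction $\sigma$ of steps, the dependence on $A$ needed for accuracy $\varepsilon$ is $A^{\lfloor H\sigma/\varepsilon\rfloor}$, away from the integer thresholds (Corollary 1). In tabular MDPs it is linear.
- **A dataset simulates resets.** For every learning task, a dataset with online access is as powerful as the ability to roll in with the behavior policy, up to a factor $O(\log|\mathcal M|)$ (Theorem 3). As an application, $A^\ell$ can be replaced by a local coverability coefficient at polynomial cost (Theorem 4).

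### 1.2 Notation

For distributions $\mu,\nu$, write $\mathsf{TV}(\mu,\nu)$ for total variation and $\mathsf{Hel}^2(\mu,\nu)=1-\sum_x\sqrt{\mu(x)\nu(x)}$. Write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\widetilde O$ also hides logarithmic factors.

## 2 Preliminaries and problem settings

**Episodic MDPs.** There are $A\ge2$ actions and $H$ steps. The state space is finite, but its size never enters our bounds. A trajectory is $\tau=(s_1,a_1,\ldots,s_H,a_H,s_{H+1})$. Put $z_h=(s_h,a_h)$, and let $z_0$ be a fixed dummy pair.

A model $M$ consists of kernels $M_h(s_{h+1}\mid z_h)$ for $0\le h\le H$, so $M_0$ is the initial distribution. Write $M(\tau)=\prod_{h=0}^H M_h(s_{h+1}\mid z_h)$. The learner knows a finite class $\mathcal M$, with $|\mathcal M|\ge2$, containing the true model $P$.

Policies may be randomized and history-dependent, so a mixture of policies is a policy. Let $M^\pi$ be the trajectory law of $\pi$ in $M$, and let $d_h^{M,\pi}$ be the law of $z_h$. We omit $M$ when it equals $P$. The policy $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards. The policy $\mathsf{unif}$ picks uniformly random actions.

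A reward is any function $r(\tau)\in[0,1]$, and $V_M^\pi=\langle M^\pi,r\rangle$. For per-step rewards in $[0,1]$, multiply our error bounds by $H$.

**Sampling mechanism.** The learner receives $K^{\mathsf{off}}\ge1$ independent trajectories from an unknown policy $\pi^{\mathsf{off}}$, whose occupancies are $d_h^{\mathsf{off}}$. It then runs $K^{\mathsf{on}}\ge1$ episodes from the initial distribution. Put $K=K^{\mathsf{off}}+K^{\mathsf{on}}$.

**Coverage of the offline dataset.** We measure missing coverage by how long it lasts.

**Definition 1 (Coverage gaps).** Given $\pi$ and $C\ge1$, call step $h$ of a trajectory *covered* if $d_h^\pi(z_h)\le C\,d_h^{\mathsf{off}}(z_h)$. Step $0$ is always covered. A *gap* is a maximal run of uncovered steps. Define
$$\gamma_\ell^\pi(C)=P^\pi(\text{some gap has length greater than }\ell).$$

Thus $\gamma_0^\pi(C)$ is the probability of ever being uncovered. For an optimal policy $\pi^\star$, the partial concentrability condition $C^\star(\sigma)\le C$ of Li et al. says that the expected number of uncovered steps is at most $H\sigma$. Markov's inequality then gives
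$$\gamma_\ell^{\pi^\star}(C)\le\frac{H\sigma}{\ell+1}.\tag{1}$$
The converse fails. We can have $\gamma_\ell=0$ when only one step in every $\ell+1$ is covered.

We will compare hybrid RL with a stronger form of access.

**Definition 2 (Roll-in query).** The learner specifies a stopping rule and a policy $\pi$. An episode follows $\pi^{\mathsf{off}}$ until the rule, applied to the history $(s_1,a_1,\ldots,s_h)$, says to stop. It follows $\pi$ from then on, and the learner sees the whole trajectory.

Roll-in queries include ordinary episodes, executions of $\pi^{\mathsf{off}}$, and resets to a fresh draw from $d_h^{\mathsf{off}}$.

**Goal.** We seek to collect data without knowing $r$, and then to compete with every policy whose gaps are short.

## 3 Algorithm

Cloning $\pi^{\mathsf{off}}$ is impossible, since it belongs to no known class. We instead reproduce its visits to the places from which two models can be told apart.

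Set
$$I=\lceil\log_2((H+1)K)\rceil,\qquad \mathcal Q=\{2^{-i}:0\le i\le I\},\qquad \iota=\log\frac{6|\mathcal M|^2(H+1)^2(I+1)}{\delta}.$$
Call $M$ *plausible* for a list of trajectories if $\prod_\tau M(\tau)\ge e^{-\iota}\max_{M'\in\mathcal M}\prod_\tau M'(\tau)$.

For $M,M'\in\mathcal M$, $0\le h\le H$ and $1\le\ell\le H$, define
$$u_{h,0}^{M,M'}(z)=\mathsf{Hel}^2\big(M_h(\cdot\mid z),M'_h(\cdot\mid z)\big),$$
$$u_{h,\ell}^{M,M'}(z)=\frac12\sum_{j=1}^{\min\{\ell,H-h\}}A^{j-\ell}\;\mathbb E^{M,\mathsf{unif}}\big[u_{h+j,0}^{M,M'}(z_{h+j})\,\big|\,z_h=z\big].\tag{2}$$
The weights $A^{j-\ell}/2$ sum to at most one, so these functions take values in $[0,1]$. A *test set* at step $h$ is a set $\{z:u_{h,\ell}^{M,M'}(z)\ge x\}$ with $0\le\ell\le H$ and $x\in\mathcal Q$.

**Stage 1: imitating the offline dataset.** Let $\mathcal M^{\mathsf{off}}$ be the set of models plausible for the offline data, and let $\widehat d_h^{\mathsf{off}}$ be the empirical occupancies. Choose any policy $\pi^{\mathsf{imitate}}$ such that
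$$\widehat d_h^{\mathsf{off}}(E)\le4\,d_h^{M,\pi^{\mathsf{imitate}}}(E)+\frac{17\iota}{K^{\mathsf{off}}}\tag{3}$$
for all $M\in\mathcal M^{\mathsf{off}}$, all $h$, and all test sets $E$ at step $h$.

**Stage 2: online exploration.** Collect $K^{\mathsf{on}}$ episodes from the mixture
$$\pi^{\mathsf{explore}}=\frac12\pi^{\mathsf{imitate}}+\frac1{2H}\sum_{h=0}^{H-1}\pi^{\mathsf{imitate}}\circ_h\mathsf{unif}.\tag{4}$$

**Stage 3: pessimistic policy learning.** Let $\widehat{\mathcal M}$ contain the members of $\mathcal M^{\mathsf{off}}$ that are also plausible for the online data. Once $r$ is revealed, return
$$\widehat\pi\in\arg\max_\pi\min_{M\in\widehat{\mathcal M}}V_M^\pi.$$

If (3) is infeasible or $\widehat{\mathcal M}$ is empty, the corresponding policy is chosen arbitrarily.

## 4 Main results

**Theorem 1.** There is a universal constant $c_1$ such that the following holds with probability at least $1-\delta$. Simultaneously for all rewards $r$, policies $\pi$, numbers $C\ge1$ and integers $0\le\ell\le H$,
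$$V^\pi-V^{\widehat\pi}\le\gamma_\ell^\pi(C)+c_1\left(\sqrt{\frac{C\iota}{K}}+\frac{HC\iota}{K^{\mathsf{off}}}+\mathbb 1\{\ell\ge1\}\sqrt{\frac{\gamma_0^\pi(C)\,HCA^\ell\iota}{K^{\mathsf{on}}}}\right).$$

The algorithm does not know $C$, $\ell$ or the gap probabilities. The next theorem applies even to adaptive algorithms that know these quantities and the reward.

**Theorem 2.** Let $C\ge4$, $1\le\ell\le H$, $0\le\gamma\le p\le1$ and $\Lambda=\log_2(HACK)$. Suppose $\min\{H,D\}\ge2\Lambda$. There is a class with $\log|\mathcal M|\le D$ on which every algorithm has, for some $P$ and $\pi^{\mathsf{off}}$ with $\gamma_\ell^{\pi^\star}(C)\le\gamma$ and $\gamma_0^{\pi^\star}(C)\le p$,
$$\mathbb E\big[V^{\pi^\star}-V^{\widehat\pi}\big]\gtrsim\min\left\{1,\ \gamma+\sqrt{\frac{CD}{\Lambda K}}+\frac{HCD}{\Lambda^2K^{\mathsf{off}}}+\min\Big\{p,\sqrt{\frac{pHCA^\ell D}{\Lambda K^{\mathsf{on}}}}\Big\}\right\}.$$
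In these instances the reward depends only on $s_{H+1}$, and $\pi^{\mathsf{off}}$ is a mixture of deterministic Markov policies.

Applying Theorem 1 with both $\ell$ and $0$ matches this bound up to logarithmic factors. The condition $H\ge2\Lambda$ excludes horizons short enough for exhaustive search.

**Comparison with pure offline and pure online RL.** Suppose $\gamma_\ell^\pi(C)=0$. Then $\widetilde O(HC\log|\mathcal M|/\varepsilon)$ offline trajectories suffice for accuracy $\varepsilon$. Every cost involving $\varepsilon^{-2}$ or $A^\ell$ can be paid online.

Neither source suffices alone. Suppose one of the $A^H$ action sequences wins, and $\pi^{\mathsf{off}}$ plays its first $H-\ell$ actions followed by a fixed suffix. Online RL needs order $A^H$ episodes, and offline RL must guess the ending however large the dataset is. Theorem 1 needs $\widetilde O(\mathrm{poly}(H)A^\ell)$ episodes at constant accuracy.

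**Partial concentrability.** Under the condition of Li et al., each further factor of $A$ in the online budget lowers the error floor from $H\sigma/\ell$ to $H\sigma/(\ell+1)$.

**Corollary 1.** Let $1\le\ell\le H$.

(a) If $C^\star(\sigma)\le C$ with $C\ge1$, the error is at most $H\sigma/(\ell+1)+\varepsilon$ with probability at least $1-\delta$, provided
$$K\gtrsim\frac{C\iota}{\varepsilon^2},\qquad K^{\mathsf{off}}\gtrsim\frac{HC\iota}{\varepsilon},\qquad K^{\mathsf{on}}\gtrsim\frac{\min\{H\sigma,1\}HCA^\ell\iota}{\varepsilon^2}.$$

(b) There is a family with $|\mathcal M|\le A^\ell$ and $C^\star(\sigma)\le1$ on which, for every $K^{\mathsf{off}}$, every algorithm has worst-case expected error at least
$$\min\{1,H\sigma/\ell\}\big(1-2(K^{\mathsf{on}}+1)A^{-\ell}\big).$$

Hence, for target error $\varepsilon\in(\sigma,1)$ with $H\sigma/\varepsilon$ not an integer, the optimal exponent of $A$ is exactly $\lfloor H\sigma/\varepsilon\rfloor$.

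**Datasets versus resets.** Theorem 1 reproduces one particular use of the behavior policy. In fact, every use of it as a roll-in can be reproduced.

**Theorem 3.**

(a) For all integers $T,R\ge1$, there is a simulator that knows only $\mathcal M$ and answers any $T$ adaptive roll-in queries using $K^{\mathsf{off}}=T(R+1)$ and $K^{\mathsf{on}}=TR$. For every $P\in\mathcal M$ and every $\pi^{\mathsf{off}}$, the simulated and true transcripts differ in total variation by at most
$$43\sqrt{\log|\mathcal M|/R}.$$

(b) For all integers $T,k,K^{\mathsf{on}}\ge1$, there is a class with $\log|\mathcal M|\asymp k\log(2kK^{\mathsf{on}})$ for which simulating $T$ queries within total variation $1/5$ requires $K^{\mathsf{off}}>Tk/10$.

Part (a) assumes no coverage and is not tied to an objective. Its proof does not use the Markov property, so it also holds for partially observed environments.

As an application, define the *local coverability*
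$$\kappa_\ell=\max_{0\le h\le j\le\min\{h+\ell,H\}}\ \sum_z\max_\pi d_j^{\pi^{\mathsf{off}}\circ_h\pi}(z).$$
It is at most $A^\ell$, and at most the global coverability of Xie et al. (2023).

**Theorem 4.** Given $\ell$, $C\ge1$, $\varepsilon\in(0,1)$ and $\kappa\ge\kappa_\ell$, there is a reward-agnostic hybrid algorithm with $K=\widetilde O(H^5C^2\kappa\log^2|\mathcal M|/\varepsilon^2)$ such that, with probability at least $0.9$,
$$V^\pi-V^{\widehat\pi}\le\gamma_\ell^\pi(C)+\varepsilon\qquad\text{for all }r\text{ and }\pi.$$

At $\ell=0$ this is learnability under single-policy coverage. At $\ell=H$ it is learnability under coverability. In between, the environment only has to be explorable within $\ell$ steps of the data.

## 5 Related works

**Hybrid RL.** The sequence of imitation, exploration and pessimism comes from Li et al. (2023). Existing guarantees with function approximation use linear structure (Wagenmaker and Pacchiano, 2023; Tan et al., 2024), low bilinear rank (Song et al., 2023), or bounded exploration complexity outside the covered region (Tan and Xu, 2024). Theorems 1 and 3 use none of these. Zhang and Zanette (2023) design a single exploration policy from offline data in tabular MDPs.

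**Resets and reference policies.** Kakade and Langford (2002), Ross and Bagnell (2012), and Xie et al. (2021) assume a reset distribution or an executable reference policy. Uchendu et al. (2023) explore after rolling in with a given guide policy. Krishnamurthy et al. (2025) and Li (2026) study resets when only a policy class is available.

The closest precedent for replacing resets by imitation is Song et al. (2024). They analyze a specific algorithm under completeness conditions and state coverage at every step. They also show that resets can be exponentially stronger when no policy generates the data. Theorem 3 covers all algorithms, and Theorem 1 allows entire states to be uncovered.

**Offline RL and imitation.** Pessimism over a likelihood confidence set is due to Uehara and Sun (2022). Wang et al. (2025) give horizon-free bounds for it. Chen et al. (2025) show that a learned policy covers a realizable data policy with missing mass inversely proportional to the sample size. We do not model the data policy.

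**Techniques.** Lemma 1 is standard. Lemma 2 is a discrete version of Hellinger-process inequalities (cf. Kabanov et al., 1986). Our simulator combines Bayes mixtures (Yang and Barron, 1999) with multiplicative weights in the spirit of Syed and Schapire (2007) and the betting estimator of Appel and Kosoy (2025). The first lower-bound construction uses the waiting device of Domingues et al. (2021).

## 6 Analysis of Theorem 1

We show that imitation matches the offline data on every test set. We then transfer the online estimation guarantees to the offline distribution, and finally follow the target policy across its gaps. The three lemmas are proved in Appendix C.

### 6.1 Step 1: the quality of imitation

**Lemma 1.** Suppose episodes are collected with adaptively chosen policies $\pi_1,\pi_2,\ldots$. With probability at least $1-2|\mathcal M|e^{-\iota}$, after every episode $k$ the true model is plausible and every plausible $M$ satisfies
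$$\sum_{i\le k}\mathsf{Hel}^2(P^{\pi_i},M^{\pi_i})\le2\iota.$$

For each test set $E$, Chernoff's bound gives, except with probability $2e^{-\iota}$,
$$\widehat d_h^{\mathsf{off}}(E)\le2d_h^{\mathsf{off}}(E)+\frac{\iota}{K^{\mathsf{off}}},\qquad d_h^{\mathsf{off}}(E)\le2\widehat d_h^{\mathsf{off}}(E)+\frac{2\iota}{K^{\mathsf{off}}}.\tag{5}$$
By the choice of $\iota$, with probability at least $1-\delta$, (5) holds for all test sets and Lemma 1 holds for both datasets. The rest of the proof is deterministic on this event.

Any event $E$ satisfies $(\sqrt{\mu(E)}-\sqrt{\nu(E)})^2\le2\mathsf{Hel}^2(\mu,\nu)$, and hence $\mu(E)\le2\nu(E)+4\mathsf{Hel}^2(\mu,\nu)$. Thus every $M\in\mathcal M^{\mathsf{off}}$ has
$$d_h^{\mathsf{off}}(E)\le2d_h^{M,\pi^{\mathsf{off}}}(E)+8\iota/K^{\mathsf{off}}.$$
Together with (5), this shows that $\pi^{\mathsf{off}}$ satisfies (3), so Stage 1 is feasible. Taking $M=P$ in (3) and using (5) again yields
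$$d_h^{\mathsf{off}}(E)\le8\,d_h^{\pi^{\mathsf{imitate}}}(E)+\frac{36\iota}{K^{\mathsf{off}}}\qquad\text{for every test set }E.\tag{6}$$

### 6.2 Step 2: transferring model accuracy to the offline distribution

**Lemma 2.** Let $\mathbb P,\mathbb Q$ be laws of a finite-valued sequence $y_1,\ldots,y_n$, specified by conditional kernels. Let $e_k$ be the squared Hellinger distance between the two kernels of $y_k$ given $y_{<k}$.

(a) $\mathbb E_{\mathbb P}\min\{1,\sum_ke_k\}\le10\,\mathsf{Hel}^2(\mathbb P,\mathbb Q)$.

(b) If $\zeta\in\{1,\ldots,n+1\}$ and each event $\{\zeta=k\}$ is determined by $y_{<k}$, then
$$\mathsf{TV}(\mathbb P,\mathbb Q)\le\mathbb P(\zeta\le n)+18\,\mathbb E_{\mathbb P}\Big(\sum_{k<\zeta}e_k\Big)^{1/2}.$$

The next lemma turns the additive error in (6) into a small exceptional set. This prevents that error from being multiplied by $A^\ell$ or placed under a square root.

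**Lemma 3.** Let $\mu$ be a distribution, $\nu$ a nonnegative measure, and $g$ a function with values in $[0,1]$. Suppose $\mu(g\ge x)\le8\nu(g\ge x)+\beta$ for all $x\in\mathcal Q$. Then some set $\mathcal B$ satisfies
$$\mu(\mathcal B)\le2\beta,\qquad\langle\mu,g\mathbb 1_{\mathcal B^c}\rangle\le32\langle\nu,g\rangle+2^{-I}.$$

Fix $M\in\widehat{\mathcal M}$ and $\ell$. Abbreviate
$$e_h=u_{h,0}^{P,M},\qquad u_h=u_{h,\ell}^{P,M},\qquad W=\min\Big\{1,\sum_{h=0}^He_h(z_h)\Big\}.$$
Apply Lemma 2(a) to trajectories, where the action kernels agree and contribute zero. With Lemma 1 this gives
$$\mathbb E^{\pi^{\mathsf{off}}}W\le\frac{20\iota}{K^{\mathsf{off}}},\qquad\mathbb E^{\pi^{\mathsf{explore}}}W\le\frac{20\iota}{K^{\mathsf{on}}}.\tag{7}$$

**Errors on the data.** Let $\pi^{\mathsf b}=\pi^{\mathsf{imitate}}$ if $K^{\mathsf{on}}\ge K^{\mathsf{off}}$, and let $\pi^{\mathsf b}=\pi^{\mathsf{off}}$ otherwise. In both cases (6) holds with $\pi^{\mathsf b}$ on the right, and (4) and (7) give $\mathbb E^{\pi^{\mathsf b}}W\le80\iota/K$.

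Define $\nu_h(z)=P^{\pi^{\mathsf b}}(z_h=z,\ W<1)$. Then
$$\sum_h\langle\nu_h,e_h\rangle\le\frac{80\iota}{K},\qquad d_h^{\pi^{\mathsf b}}(E)\le\nu_h(E)+\frac{80\iota}{K}.$$
The level sets of $e_h$ at thresholds in $\mathcal Q$ are test sets. Lemma 3 therefore applies to $(d_h^{\mathsf{off}},\nu_h,e_h)$ with $\beta\asymp\iota/K^{\mathsf{off}}$. Since $(H+1)2^{-I}\le1/K$, it gives sets $\mathcal B_h$ with
$$d_h^{\mathsf{off}}(\mathcal B_h)\lesssim\frac{\iota}{K^{\mathsf{off}}},\qquad\sum_h\langle d_h^{\mathsf{off}},e_h\mathbb 1_{\mathcal B_h^c}\rangle\lesssim\frac{\iota}{K}.\tag{8}$$

**Errors near the data.** Suppose $\ell\ge1$. Each $e_j(z_j)$ is at most $W$, so (2) implies
$$\langle d_h^{\pi^{\mathsf{imitate}}},u_h\rangle\le\mathbb E^{\pi^{\mathsf{imitate}}\circ_h\mathsf{unif}}W.$$
Also $u_H=0$. By (4) and (7), the left sides sum to at most $40H\iota/K^{\mathsf{on}}$. Lemma 3 and (6) now give sets $\mathcal B'_h$ with
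$$d_h^{\mathsf{off}}(\mathcal B'_h)\lesssim\frac{\iota}{K^{\mathsf{off}}},\qquad\sum_h\langle d_h^{\mathsf{off}},u_h\mathbb 1_{(\mathcal B'_h)^c}\rangle\lesssim\frac{H\iota}{K^{\mathsf{on}}}.\tag{9}$$
For $\ell=0$, put $\mathcal B'_h=\emptyset$.

### 6.3 Step 3: crossing the gaps

Fix $\pi$ and $C$. Let $\zeta$ be the first step $h\in\{0,\ldots,H\}$ such that either

- step $h$ is covered and $z_h\in\mathcal B_h\cup\mathcal B'_h$, or
- step $h$ is the $(\ell+1)$-st consecutive uncovered step.

Put $\zeta=H+1$ if there is no such step. Whether $\zeta=h$ is known before $s_{h+1}$ is drawn. By (8), (9) and the definition of a covered step,
$$P^\pi(\zeta\le H)\le\gamma_\ell^\pi(C)+O\big(HC\iota/K^{\mathsf{off}}\big).\tag{10}$$

Write $\sum_{h<\zeta}e_h(z_h)=X+Y$, where $X$ sums over covered steps and $Y$ over uncovered steps. By (8), $\mathbb E^\pi X\lesssim C\iota/K$.

If $\ell=0$, then $Y=0$. Otherwise, each uncovered step before $\zeta$ lies at most $\ell$ steps after a covered step $h$ with $z_h\notin\mathcal B'_h$. Hence
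$$Y\le\sum_h\mathbb 1\{h\text{ is covered},\ z_h\notin\mathcal B'_h\}\sum_{j=1}^{\min\{\ell,H-h\}}e_{h+j}(z_{h+j}).$$
Given the history through $z_h$, every continuation of $j$ steps is at most $A^j$ times as likely under $\pi$ as under $\mathsf{unif}$. The inner sum therefore has conditional mean at most $2A^\ell u_h(z_h)$, and (9) gives
$$\mathbb E^\pi Y\lesssim HCA^\ell\iota/K^{\mathsf{on}}.$$
Since $Y$ vanishes on trajectories without a gap, Cauchy–Schwarz gives
$$\mathbb E^\pi\sqrt{X+Y}\le\sqrt{\mathbb E^\pi X}+\sqrt{\gamma_0^\pi(C)\,\mathbb E^\pi Y}.$$
By Lemma 2(b) and (10), $\mathsf{TV}(P^\pi,M^\pi)$ is at most the right side of Theorem 1. This holds for every $M\in\widehat{\mathcal M}$. Finally, $P\in\widehat{\mathcal M}$ implies
$$V^{\widehat\pi}\ge\min_{M\in\widehat{\mathcal M}}V_M^{\widehat\pi}\ge\min_{M\in\widehat{\mathcal M}}V_M^\pi\ge V^\pi-\max_{M\in\widehat{\mathcal M}}\mathsf{TV}(P^\pi,M^\pi).\qquad\blacksquare$$

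## 7 Discussion

With a realizable model class, logged trajectories supply the power of resets and reduce the exploration horizon from $H$ to the longest coverage gap.

The results are statistical, and we do not claim that the algorithms are computationally efficient. Optimality is over model classes of a given size, so the sharper tabular dependence of Li et al. (2023) is not implied. We have not optimized Theorem 4. Misspecified classes and value-based assumptions are not treated.

## A Proofs of Theorem 2 and Corollary 1

It suffices to prove each of the four terms of Theorem 2 separately.

### A.1 A common reduction

There are absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and $r=\mathbb 1\{s_{H+1}=\mathsf{win}\}$. The initial state belongs to each of $J$ groups with probability $q/J$, where $q\le1/2$. The remaining mass is split equally between the absorbing states. Both $\pi^\star$ and $\pi^{\mathsf{off}}$ play action $1$ there, so these states are covered when $C\ge4$.

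An *arm* is an action string in a prefix-free set $\mathcal X$ of size $N\ge4$. Each group has a root, and its states record the actions played since the root. Completing an arm succeeds with probability $1/2$, except that one hidden arm $\theta_i$ in group $i$ succeeds with probability $1/2+\Delta$. Failure leads to $\mathsf{lose}$, and an episode in a group cannot win without a success. Take $J=\lfloor D/\log N\rfloor$, so that the models indexed by $\theta\in\mathcal X^J$ satisfy $\log|\mathcal M|\le D$.

Let $y_{i,x}$ be the probability that the first arm completed by $\widehat\pi$ is $x$, given a start in group $i$. As a function of $\widehat\pi$, this does not depend on $\theta$. In both constructions below, $\pi^\star$ wins from a group with probability $1/2+\Delta$, so
$$V^{\pi^\star}-V^{\widehat\pi}\ge\frac{q\Delta}{J}\sum_i(1-y_{i,\theta_i}).$$

Draw $\theta$ uniformly. For each $i$, compare with a reference experiment in which group $i$ has no special arm. In that experiment, $y_{i,\theta_i}$ has mean at most $1/N$. Suppose the two data laws have total variation at most $1/4$ on average over $\theta_i$. Then $\mathbb Ey_{i,\theta_i}\le1/2$ in the true experiment, and
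$$\mathbb E[V^{\pi^\star}-V^{\widehat\pi}]\ge q\Delta/2.\tag{11}$$

### A.2 The first, second and fourth terms

Episodes in a group start at its root, and success leads to $\mathsf{win}$. Put $b=\lfloor\log_2C\rfloor$. The behavior policy plays a uniform string in $\{1,2\}^b$ and then action $1$ forever.

Suppose at most $K'$ episodes can complete arms, and set
$$\Delta=\tfrac18\min\big\{1,\sqrt{JN/(qK')}\big\}.$$
In the reference experiment, arm $\theta_i$ of group $i$ is completed at most $qK'/(JN)$ times on average. Each completion contributes KL divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. By the chain rule and the inequalities of Pinsker and Jensen, the average total variation is at most $\sqrt2/8<1/4$. Thus (11) gives error at least a constant times
$$\min\big\{q,\sqrt{qJN/K'}\big\}.\tag{12}$$

For the second term, take $\mathcal X=\{1,2\}^b$, $q=1/2$ and $K'=K$. Then $\pi^\star$ is always covered, $N\asymp C$ and $J\gtrsim D/\Lambda$.

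For the other two terms, let $\ell_0$ be the least positive integer with $A^{\ell_0}\ge K^{\mathsf{on}}$. For $1\le\ell'\le\ell_0$, take
$$\mathcal X=\big\{x\,1^j\,a\,x':\ x\in\{1,2\}^b,\ 0\le j<\lfloor H/2\rfloor,\ a\ne1,\ x'\in\{1,\ldots,A\}^{\ell'-1}\big\}.$$
These strings fit within the horizon because $b+\ell_0\le\Lambda\le H/2$. We have $N\asymp HCA^{\ell'}$ and $\log N\le\Lambda$. The behavior policy completes no arm, so $K'=K^{\mathsf{on}}$. The optimal policy is uncovered only on the last $\ell'$ steps of its arm.

Choosing $q=p/2$ and $\ell'=\min\{\ell,\ell_0\}$ in (12) gives the fourth term, with $\gamma_\ell^{\pi^\star}(C)=0$. Choosing $q=\gamma/2$ and $\ell'=\ell_0$ gives the first.

### A.3 The third term

Here a single rare trajectory supplies coverage at many different times. Put
$$b=\lceil\log_2(16HK^{\mathsf{on}})\rceil,\qquad B=\Big\lfloor\frac H{b+1}\Big\rfloor,\qquad\alpha=\min\Big\{\frac C{8K^{\mathsf{off}}},\frac1{2BJ}\Big\},$$
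with $\mathcal X=\{1,2\}^b$, $\Delta=1/2$ and $q=BJ\alpha$. Since $b+1\le2\Lambda$, we have $B\gtrsim H/\Lambda$ and $J\gtrsim D/\Lambda$.

For each group $i$ and each $0\le j<B$, there is an initial state of mass $\alpha$. For $j=0$ it is the root. For $j\ge1$ it is a waiting state, from which repeated action $1$ reaches the root at step $j(b+1)+1$. Any other action while waiting leads to $\mathsf{lose}$.

Success in group $i$ leads to a state $\mathsf{open}_i$. There, action $1$ leads to $\mathsf{win}$ and every other action returns to the root. The optimal policy waits, plays $\theta_i$, and then plays $1$.

With probability $1-1/C$, the behavior policy always plays $1$. With probability $1/C$, it is a *looping* policy that quits in waiting states, plays $\theta_i$ from root $i$, and returns to the root from $\mathsf{open}_i$.

The optimal policy is always covered:

- In waiting states the occupancy ratio is at most $4/3$.
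- Along $\theta_i$, it has mass $\alpha$ in each of the $B$ blocks, and looping trajectories have mass $\alpha/C$.
- At $(\mathsf{open}_i,1)$ the ratio is at most $8/3$, because arm $1^b$ succeeds with probability at least $1/2$.

In the reference experiment for group $i$, let the looping policy play $1^b$ there. The two experiments can be coupled to agree unless a logged looping trajectory starts at root $i$, or arm $\theta_i$ is completed in the reference experiment. The first event has probability at most $K^{\mathsf{off}}\alpha/C\le1/8$. At most $1+HK^{\mathsf{on}}$ distinct arms of group $i$ are completed, so the second has average probability at most $1/8$. By (11), the error is at least
$$q/4\gtrsim\min\{1,HCD/(\Lambda^2K^{\mathsf{off}})\}.\qquad\blacksquare$$

### A.4 Proof of Corollary 1

Part (a) follows from Theorem 1 and (1).

For (b), start at a single root with probability $p=\min\{1,H\sigma/\ell\}$, and in $\mathsf{lose}$ otherwise. The arms are the $N=(A-1)A^{\ell-1}\ge A^\ell/2$ strings of length $H$ that begin with $1^{H-\ell}a$ for some $a\ne1$. One uniformly random arm wins surely, and all others lose. The behavior policy always plays $1$, so its data reveal nothing.

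The optimal policy has $p\ell\le H\sigma$ uncovered steps in expectation when $C=1$. The online episodes and one final run of $\widehat\pi$ together find the winning arm with probability at most $(K^{\mathsf{on}}+1)/N$, given that the final run starts at the root. ∎

## B Proofs of Theorems 3 and 4

### B.1 Proof of Theorem 3(a)

Condition on the learner's internal randomness, so that each query is determined by the earlier answers.

**The simulator.** Maintain two distributions $v,w$ on $\mathcal M$. They start uniform and are carried over from one query to the next.

Consider a query with continuation policy $\pi$. Let $\xi(\tau)$ be the history at which its rule stops, or all of $\tau$ if it never stops. Let $M^\pi(\cdot\mid\xi)$ be the law of the continuation generated from $\xi$ by $M$ and $\pi$. Perform the following training round $R$ times.

1. Define
$$Q(\cdot\mid\xi)=\sum_Mv(M)M^\pi(\cdot\mid\xi),\qquad g_M(\tau)=\mathsf{Hel}^2\big(M^\pi(\cdot\mid\xi(\tau)),Q(\cdot\mid\xi(\tau))\big).$$
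2. Choose $\pi'$ maximizing $\sum_Mw(M)\langle M^{\pi'},g_M\rangle$ over all policies. Put $\bar g_M=\langle M^{\pi'},g_M\rangle$.
3. Take a fresh offline trajectory $\tau$ and update
$$w^+(M)\propto w(M)\,M(\tau)\Big(1+\tfrac12\big(g_M(\tau)-\bar g_M\big)\Big).$$
4. Run an online episode using $\pi'$ until the rule stops, and $\pi$ afterwards. With prefix $\xi$ and continuation $\omega$, update $v^+(M)\propto v(M)M^\pi(\omega\mid\xi)$.

To answer the query, take the prefix of one more fresh offline trajectory. Continue it using the kernel $Q$ of a uniformly chosen one of these $R$ rounds.

**The update of $w$.** All expectations in this paragraph and the next are conditional on the past. After dividing by $P(\tau)$, the normalizer in step 3 is
$$Z=\sum_Mw(M)\frac{M(\tau)}{P(\tau)}\Big(1+\tfrac12(g_M(\tau)-\bar g_M)\Big).$$
The action probabilities of $\pi^{\mathsf{off}}$ are the same in every model. A change of measure gives
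$$\mathbb EZ\le1+\frac12\sum_Mw(M)\big(\langle M^{\pi^{\mathsf{off}}},g_M\rangle-\bar g_M\big)\le1,$$
where the last inequality holds because $\pi^{\mathsf{off}}$ is a candidate in step 2. Hence $\mathbb E\log Z\le0$.

For $x=g_P(\tau)-\bar g_P\in[-1,1]$, we have $\log(1+x/2)\ge x/2-x^2/4$ and $x^2\le g_P(\tau)+\bar g_P$. Therefore
$$\mathbb E\log\frac{w^+(P)}{w(P)}\ge\frac14\langle P^{\pi^{\mathsf{off}}},g_P\rangle-\frac34\bar g_P.\tag{13}$$

**The update of $v$.** Since $\mathsf{KL}\ge2\mathsf{Hel}^2$,
$$\mathbb E\log\frac{v^+(P)}{v(P)}=\mathbb E_{\xi\sim P^{\pi'}}\mathsf{KL}\big(P^\pi(\cdot\mid\xi)\,\|\,Q(\cdot\mid\xi)\big)\ge2\bar g_P.\tag{14}$$

Each log weight increases by at most $\log|\mathcal M|$ in total. Summing (13) and (14) over all $TR$ rounds gives
$$\mathbb E\sum_{\text{rounds}}\langle P^{\pi^{\mathsf{off}}},g_P\rangle\le\Big(4+\frac32\Big)\log|\mathcal M|.\tag{15}$$

**Comparing transcripts.** Consider an ideal process that performs the same training but answers each query with a true roll-in. Its answers have the law of the true transcript, and (15) holds for it.

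View both processes as sequences of training data and answers. Their conditional kernels differ only at the answers. True and simulated answers have the same prefix law. By convexity, their squared Hellinger distance is at most the average of $\langle P^{\pi^{\mathsf{off}}},g_P\rangle$ over that query's $R$ rounds. Apply Lemma 2(b) without stopping, taking $\mathbb P$ to be the ideal process. With Jensen's inequality and (15), the total variation is at most
$$18\sqrt{5.5\log|\mathcal M|/R}\le43\sqrt{\log|\mathcal M|/R}.\qquad\blacksquare$$

### B.2 Proof of Theorem 3(b)

Let $A=2$, $b=\lceil\log_2(10(k+1)K^{\mathsf{on}})\rceil$ and $H=b+1$. Identify action strings of length $b$ with the field $\mathbb F$ of size $2^b$. A model is indexed by a bit $y$ and a polynomial $f$ over $\mathbb F$ of degree less than $k$. Thus $\log_2|\mathcal M|=bk+1$.

With probability $1/T$ the episode is active and starts at a uniform $x\in\mathbb F$. Otherwise it stays in an inert state. Active states record $x$ and the actions. The final state also displays $y$ if the first $b$ actions spell $f(x)$ and the last action is $2$. The behavior policy spells $f(x)$ and then plays $1$.

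By taking over at the last step, $T$ queries reveal $y$ with probability at least $1-1/e$. They therefore allow a correct guess with probability above $0.8$.

Now draw $(f,y)$ uniformly and suppose $K^{\mathsf{off}}\le Tk/10$. With probability at least $0.9$, fewer than $k$ logged trajectories are active. Given such data, $f(x)$ is uniform at every unlogged $x$. Until $y$ is displayed, a hybrid algorithm behaves as it would in an environment that never displays it. In that environment, each episode spells $f(x)$ with probability at most $(k+1)2^{-b}$. Thus $y$ is displayed with total probability at most $0.2$, and is guessed correctly with probability at most $0.6$. Simulation within $1/5$ is impossible. ∎

### B.3 Proof of Theorem 4

By Theorem 3(a), it suffices to succeed with probability $0.95$ using $\widetilde O(H^5C^2\kappa\log|\mathcal M|/\varepsilon^2)$ roll-in queries. In this proof, $\iota$ is a sufficiently large constant times $\log(H|\mathcal M|)$.

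We use the potential argument of Xie et al. (2023). Suppose distributions $d^1,\ldots,d^N$ satisfy $\sum_z\max_kd^k(z)\le\kappa$, and functions $f_k$ with values in $[0,1]$ satisfy $\sum_{i<k}\langle d^i,f_k^2\rangle\le\beta$. Then
$$\sum_k\langle d^k,f_k\rangle\le2\kappa+\sqrt{2\kappa\beta N\log N}.\tag{16}$$
Indeed, put $\bar d=\max_kd^k$ and $S_k=\sum_{i<k}d^i$. Terms with $S_k(z)<\bar d(z)$ contribute at most $2\kappa$. Over the remaining terms, $\sum_kd^k(z)^2/S_k(z)\le2\bar d(z)\log N$, and Cauchy–Schwarz gives (16).

**The algorithm.** Put $h'=\min\{h+\ell,H\}$. Let $\Gamma_h^{M,M'}(z)$ be the largest total variation, over continuation policies, between the laws of $(s_{h+1},a_{h+1},\ldots,s_{h'+1})$ generated by $M$ and $M'$ from $z_h=z$. One history-dependent policy attains this maximum for all $z$.

Use $N$ runs of $\pi^{\mathsf{off}}$ to estimate every $\langle d_h^{\mathsf{off}},\Gamma_h^{M,M'}\rangle$. Then run a phase of $N$ rounds for each $0\le h\le H$. A model *survives* as long as it has been plausible for the phase's data after every round. In round $k$, choose the surviving pair $(M_k,M'_k)$ with the largest estimate. Query $\pi^{\mathsf{off}}\circ_h\pi_k$, where $\pi_k$ attains $\Gamma_h^{M_k,M'_k}$. Finally, apply Stage 3 to the models that survive every phase.

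**Local accuracy.** With probability at least $0.95$, all estimates are within $\sqrt{\iota/N}$ by Hoeffding's inequality, and Lemma 1 holds in every phase.

Fix $h$. Let $d_j^k$ be the step-$j$ occupancy in round $k$, and put $f_j^M(z)=\mathsf{TV}(P_j(\cdot\mid z),M_j(\cdot\mid z))$. For a final survivor $M$, the pair $(P,M)$ is a candidate in every round. The triangle inequality and stepwise coupling give
$$\langle d_h^{\mathsf{off}},\Gamma_h^{P,M}\rangle\le2\sqrt{\iota/N}+\sum_{j=h}^{h'}\big\langle d_j^k,f_j^{M_k}+f_j^{M'_k}\big\rangle.$$
Lemmas 1 and 2(a), together with $\mathsf{TV}^2\le2\mathsf{Hel}^2$, show that (16) applies with $\beta=40\iota$. Averaging over $k$ yields
$$\langle d_h^{\mathsf{off}},\Gamma_h^{P,M}\rangle\lesssim H\Big(\frac\kappa N+\sqrt{\frac{\kappa\iota\log N}{N}}\Big).$$
This is at most $\varepsilon/(C(H+1))$ for some $N=\widetilde O(H^4C^2\kappa\iota/\varepsilon^2)$.

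**Global accuracy.** Cut a trajectory of $\pi$ into segments. A segment starts at a covered step $h$ and ends at the next covered step, at step $h+\ell+1$, or at the end of the episode, whichever comes first. Given a common history, its laws under $P$ and $M$ differ by at most $\Gamma_h^{P,M}(z_h)$.

Couple successive segments maximally. The trajectories agree unless a coupling fails or the $P$-trajectory has a gap longer than $\ell$. Hence
$$\mathsf{TV}(P^\pi,M^\pi)\le\gamma_\ell^\pi(C)+C\sum_h\langle d_h^{\mathsf{off}},\Gamma_h^{P,M}\rangle\le\gamma_\ell^\pi(C)+\varepsilon.$$
The last display of Section 6.3 completes the proof. ∎

## C Proofs of technical lemmas

### C.1 Proof of Lemma 1

Let $L_k=\prod_{i\le k}M(\tau_i)/P(\tau_i)$ and $S_k=\sum_{i\le k}\mathsf{Hel}^2(P^{\pi_i},M^{\pi_i})$. Both $L_k$ and $\sqrt{L_k}\,e^{S_k}$ are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, they stay at most $e^\iota$ for all $M$ and $k$, with the stated probability. The first bound makes $P$ plausible. A plausible $M$ has $L_k\ge e^{-\iota}$, so the second gives $S_k\le3\iota/2$. ∎

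### C.2 Proof of Lemma 2

Let $Z_k$ be the square root of the likelihood ratio of $\mathbb Q$ to $\mathbb P$ on $y_{\le k}$, with $Z_0=1$. Under $\mathbb P$, the process $Z_k^2$ is a supermartingale and $\mathbb E[Z_k\mid y_{<k}]=Z_{k-1}(1-e_k)$. Thus every stopping time $t\le n$ satisfies
$$\mathbb E(1-Z_t)^2\le2(1-\mathbb EZ_t)=2\,\mathbb E\sum_{k\le t}Z_{k-1}e_k\le2\,\mathsf{Hel}^2(\mathbb P,\mathbb Q).\tag{17}$$

(a) Stopping when $Z_k<1/2$ shows that this happens with probability at most $8\,\mathsf{Hel}^2(\mathbb P,\mathbb Q)$. Otherwise $\sum_ke_k\le2\sum_kZ_{k-1}e_k$, and the right side has mean $2\,\mathsf{Hel}^2(\mathbb P,\mathbb Q)$.

(b) Put $\Sigma=\sum_{k<\zeta}e_k$ and fix $x\in(0,1)$. Let $t$ be the first $k\ge0$ such that $k+1=\zeta$, or $|1-Z_k|>x$, or $\sum_{i\le k+1}e_i>x^2$. This is a stopping time. We have $Z_{k-1}\le2$ for $k\le t$, and $\sum_{k\le t}e_k\le\min\{\Sigma,x^2\}$.

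If $\Sigma\le x^2$ and $1-Z_{\zeta-1}>x$, then $|1-Z_t|>x$. Markov's inequality and (17) give
$$\mathbb P(1-Z_{\zeta-1}>x)\le\mathbb P(\Sigma>x^2)+4x^{-2}\,\mathbb E\min\{\Sigma,x^2\}.$$
Integrating over $x$ yields $\mathbb E(1-Z_{\zeta-1})_+\le9\,\mathbb E\sqrt\Sigma$. Finally,
$$\mathsf{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-Z_n^2)_+\le\mathbb P(\zeta\le n)+2\,\mathbb E(1-Z_{\zeta-1})_+.\qquad\blacksquare$$

### C.3 Proof of Lemma 3

Call $x\in\mathcal Q$ *light* if $\mu(g\ge x)\le2\beta$, and *heavy* otherwise. Let $\mathcal B$ be the union of the sets $\{g\ge x\}$ over light $x$. These sets are nested, so $\mu(\mathcal B)\le2\beta$. For heavy $x$, the hypothesis gives $\mu(g\ge x)\le16\nu(g\ge x)$.

Outside $\mathcal B$, every grid point $x\le g$ is heavy. Moreover, at every point,
$$g-2^{-I}\le\sum_{x\in\mathcal Q}x\,\mathbb 1\{g\ge x\}\le2g.$$
Therefore
$$\langle\mu,g\mathbb 1_{\mathcal B^c}\rangle\le2^{-I}+16\sum_{x\text{ heavy}}x\,\nu(g\ge x)\le2^{-I}+32\langle\nu,g\rangle.\qquad\blacksquare$$
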